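# Smooth Evacuation in Dynamic Networks without Uniform Path-Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a smooth evacuation, every vertex releases its supply at full rate and nobody stops before reaching the sink. Kamiyama, Katoh and Takizawa characterized its existence by static flows in networks with uniform path-lengths. We extend their characterization by studying the *imbalance* of an undirected cycle, the absolute difference between its forward and backward transit times. Uniform path-lengths force every imbalance to be zero. If the cycles avoiding the sink have at most one nonzero imbalance value, however large, then existence is decided by fewer than $n$ static networks with $O(n^3)$ vertices each, where $n$ is the number of vertices. For an arbitrary network with integer capacities, we give such a criterion of size polynomial in the size of the graph, the largest capacity and the largest normalized imbalance. Neither size bound depends on the supplies. Conversely, allowing any two fixed nonzero imbalance values makes the question coNP-hard when capacities and supplies are written in binary.

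**Index Terms**—Dynamic network flow, Smooth evacuation, Minimum cut, Computational complexity

## I. INTRODUCTION

When an earthquake or a tsunami threatens a city, residents leave at once, and a crowd that has to stop at a junction is in danger. A good plan should therefore make people wait neither at home nor on the way. Such plans can be described by the dynamic network flows of Ford and Fulkerson [6], in which a vertex holds a supply of evacuees and an arc has a capacity and a transit time. Kamiyama, Katoh and Takizawa [9] call a dynamic flow a *smooth evacuation* if each vertex releases its supply as fast as its outgoing arcs allow and no flow is ever held up.

The existence of a smooth evacuation can be tested in a time-expanded network, but that network may be exponentially large. Theorem 1 of [9] avoids it for networks with *uniform path-lengths*, where all routes from a vertex to the sink take the same time. It uses the layered structure found by Hall, Hippler and Skutella [7], and needs one static network for each distinct path-length. As shown in [9], this criterion fails once routes of different lengths are present.

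Related work allows time-dependent data under other restrictions. Ogier [11] and Fleischer [5] treat piecewise-constant capacities with zero transit times. Hoppe and Tardos [8] and Chawla and Sheridan [3], [13] allow positive transit times, but assume unlimited storage at the vertices. Storage makes each vertex change sides at most once in a minimum cut. Without it, Bläsius, Feilhauer and Westenfelder [2] proved NP-hardness and showed that a minimum cut may change exponentially often.

We measure the departure from uniform path-lengths by the set $S$ of nonzero imbalances of the cycles avoiding the sink. Put $\Lambda=\max S/\gcd S$, and $\Lambda=0$ if $S$ is empty. The networks covered by [9] have $\Lambda=0$. We prove the following.

- i. If $|S|\le1$, a static criterion of polynomial size holds for arbitrary positive capacities, supplies and integer transit times (Theorem 1). For uniform path-lengths it is the criterion of [9].
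- ii. For every network with integer capacities at most $U$, a static criterion holds whose size is polynomial in $\Lambda$, $U$ and the size of the graph (Theorem 2).
- iii. For any fixed integers $0<p<q$, existence is coNP-hard for acyclic networks with $S\subseteq\{p,q\}$ and binary-encoded data (Theorem 3).

We also observe that the transit-time augmentation problem left open in [9] is NP-hard on trees.

Several tools are borrowed. Merging layers on which a minimum cut is constant follows [3], [11], [13], and the comparison of a minimizer with its translate is familiar from Aubry–Mather theory [1]. Connectivity in periodic graphs was studied by Orlin [12] and Wanke [15]. Döring, Mohrin and Skretas [4] replace long gaps by an uncapacitated layer in a model that allows waiting. The main new steps are Lemmas 3 and 4, which control minimum cuts when waiting is forbidden.

Section II gives the definitions. Sections III and IV prove the two criteria, Section V proves the hardness results, and Section VI lists remaining questions.

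## II. PRELIMINARIES

### A. Directed graph

Let $D=(V,A)$ be a directed graph with $n$ vertices and $m$ arcs. Loops and parallel arcs are allowed. A *cycle* ignores arc directions unless it is called directed. In particular, a loop is a cycle, and so is a pair of parallel arcs.

### B. Dynamic network

A dynamic network $\mathcal N=(D,c,\tau,b,s)$ has capacities $c(e)>0$, transit times $\tau(e)\in\mathbb Z_+$, supplies $b(v)\ge0$ and a sink $s$. The sink has no supply and no outgoing arc, and every vertex can reach it. Put $W=V-s$, and let $l_v$ be the shortest transit time from $v$ to $s$. Path-lengths are *uniform* if $l_u=\tau(e)+l_v$ for every arc $e=uv$.

Let $c(v)$ be the total capacity of the arcs with tail $v$. The amount released by $v\in W$ at time $\theta\in\mathbb Z$ is
$$
g(v,\theta)=\min\{c(v),\max\{0,\,b(v)-\theta c(v)\}\}\quad(\theta\ge0),
$$
and $g(v,\theta)=0$ for $\theta<0$. This is the release rule stated in words in [9]. A *smooth evacuation* is a finitely supported function $f:A\times\mathbb Z\to\mathbb R_+$ that vanishes at negative times and satisfies $f(e,\theta)\le c(e)$ and
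$$
\sum_{e\text{ with tail }v}f(e,\theta)-\sum_{e\text{ with head }v}f(e,\theta-\tau(e))=g(v,\theta)
\qquad(v\in W,\ \theta\in\mathbb Z).
$$

### C. Static network

A static network has capacities, nonnegative supplies $\gamma$ and a sink $s$. It is *feasible* if a finitely supported flow carries all supplies to $s$. A finite vertex set $X$ with $s\notin X$ *cuts* an arc if it contains the tail but not the head. Let $\kappa(X)$ be the total capacity of the arcs cut by $X$, and call
$$E(X)=\kappa(X)-\gamma(X)$$
the *slack* of $X$. By the max-flow min-cut theorem [6], a finite static network is feasible if and only if no set has negative slack. If it is feasible and its data are integers, it has an integral feasible flow.

### D. Imbalance

Traverse a cycle, adding the transit times of forward arcs and subtracting those of backward arcs. The absolute value of the result is its *imbalance*. Let $S$ be the set of nonzero imbalances of the cycles of $D-s$. Put $d=\gcd S$ and $\Lambda=\max S/d$, with $d=\Lambda=0$ if $S=\emptyset$. Thus $|S|\le1$ if and only if $\Lambda\le1$.

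Choose a spanning tree of each weak component of $D-s$. Define $\pi:W\to\mathbb Z$ by $\pi(w)=l_w$ at one root $w$ of each tree, and $\pi(u)-\pi(v)=\tau(e)$ on each tree arc $e=uv$.

For an arc $e=uv$ of $D-s$ outside the trees, $\tau(e)+\pi(v)-\pi(u)$ is the signed length of its fundamental cycle. These numbers have the same signed sum as $\tau$ around every cycle, so their greatest common divisor is $d$. Hence we can write
$$\tau(e)+\pi(v)-\pi(u)=d\,\sigma(e)$$
for all arcs of $D-s$, with integers $|\sigma(e)|\le\Lambda$. We call $\sigma(e)$ the *shift* of $e$. The shift of a walk is the signed sum of the shifts of its arcs.

Let $L_1<\dots<L_k$ be the distinct values of $\pi$. Note that $k<n$.

### E. Time-expanded network

For an integer $L$, define a static network $\mathcal M(L)$ as follows. Its vertices are $s$ and the pairs $(v,j)$ with $v\in W$. Here $j$ ranges over $\mathbb Z$ if $d>0$, and $j=0$ if $d=0$. We call $j$ the *layer* of $(v,j)$. An arc $e=uv$ of $D-s$ gives arcs $(u,j)(v,j+\sigma(e))$, and an arc $e=us$ gives arcs $(u,j)s$. All these copies have capacity $c(e)$. The supplies are
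$$\gamma(v,j)=g(v,\,L+jd-\pi(v)).$$

**Lemma 1** $\mathcal N$ has a smooth evacuation if and only if $\mathcal M(L_1),\dots,\mathcal M(L_k)$ are feasible.

*Proof:* Expand $\mathcal N$ over all integer times without holdover arcs, and identify the copies of $s$. A feasible flow in this network vanishes at negative times once the cycles of a flow decomposition are dropped. So its feasibility is equivalent to the existence of a smooth evacuation.

Regard $(v,j)$ as the copy of $v$ at time $L+jd-\pi(v)$. The expanded network is then the union of the networks $\mathcal M(L)$, one for each residue class modulo $d$, and they share only $s$. For $d=0$, congruence means equality. Only finitely many of them have a positive supply, so a smooth evacuation exists if and only if all of them are feasible.

Suppose $\mathcal M(L)$ has a positive supply. Among the pairs $(v,\theta)$ with $\theta\ge0$ and $\theta+\pi(v)\equiv L\pmod d$, choose $(v_0,\theta_0)$ with $\theta_0$ smallest. Since $g(v,\cdot)$ is nonincreasing on $\mathbb Z_+$, every such pair has $g(v,\theta)\le g(v,\theta-\theta_0)$. Thus the supplies of $\mathcal M(L)$ are at most those of $\mathcal M(L-\theta_0)$. The latter network is $\mathcal M(\pi(v_0))$ with its layers renumbered, and lowering supplies preserves feasibility. ∎

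When $d>0$, we fix $i$ and write $\mathcal M=\mathcal M(L_i)$. We assume $\gamma\not\equiv0$, since otherwise $\mathcal M$ can be replaced by the single vertex $s$. Put
$$h=n\max_e|\sigma(e)|\le n\Lambda.$$
A walk with at most $n$ arcs moves by at most $h$ layers, and one with at most $nh$ arcs by at most $h^2$ layers. We write $X^t=\{(v,j+t):(v,j)\in X\}$, so that $\kappa(X^t)=\kappa(X)$. An integer $j$ is a *breakpoint* if $\gamma(\cdot,j)\ne\gamma(\cdot,j+1)$. There are at most $3n$ breakpoints.

**Lemma 2** The slack attains a minimum over the finite subsets of $W\times\mathbb Z$. The network $\mathcal M$ is feasible if and only if this minimum is zero.

*Proof:* Put $N_0=b(V)/\min_e c(e)$. A set of nonpositive slack cuts at most $N_0$ arcs, and $\gamma$ has finite support. Hence the slack takes only finitely many nonpositive values, one of which is $E(\emptyset)=0$. This proves the first claim. A feasible flow clearly excludes negative slack.

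Suppose $\mathcal M$ is infeasible. For large $T$, the subnetwork induced by $s$ and the layers $[-T,T]$ contains all supplies and is infeasible. It therefore has a set $X$ of negative slack, which cuts at most $N_0$ of its arcs. If $(v,j)\in X$ and $|j|\le T-h$, a path with fewer than $n$ arcs from $(v,j)$ to $s$ contains one of these cut arcs. So $X$ meets at most $(2h+1)N_0+2h$ layers, whatever $T$ is.

For large $T$, there are thus $h$ consecutive layers of $[-T,T]$ missing $X$ on each side of the support of $\gamma$. The part of $X$ between these two gaps has the same supply as $X$. Every arc that it cuts in $\mathcal M$ is cut by $X$ in the subnetwork. Hence it has negative slack in $\mathcal M$. ∎

Let $X^*$ be a set of minimum slack with the fewest vertices. Every proper subset of $X^*$ has larger slack.

## III. NETWORKS WITH AT MOST ONE NONZERO IMBALANCE

We begin with an example. Join $u$ to $w$ by two arcs with transit times $0$ and $d$, and join $w$ to $s$ by one arc. Let all capacities be one, $b(w)=0$, and $b(u)=2t$ for a positive integer $t$. A smooth evacuation exists exactly when $t\le d$. A static flow in $D$ sees only the release rate, so it cannot detect this condition.

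This network has $|S|\le1$. So do the following classes.

- Networks obtained from one with uniform path-lengths by arbitrarily changing the transit times of all arcs entering $s$ and of one further arc. This includes inserting a detour as proposed in [9].
- Networks obtained from one with uniform path-lengths by adding loops with a common transit time and arbitrary capacities.
- Networks in which $D-s$ is a 2-connected plane graph and all but two faces have imbalance zero. The two exceptional faces have opposite signed lengths, and the signed length of a cycle is the sum over the faces on one side of it.

For $|S|\le1$ we define static networks $\mathcal N_1,\dots,\mathcal N_k$. If $d=0$, let $\mathcal N_i=\mathcal M(L_i)$. If $d>0$, partition the layers of $\mathcal M(L_i)$ into intervals by separating $j$ from $j+1$ whenever $j$ is within distance $n$ of a breakpoint. Merge the two unbounded intervals, which carry no supply, into $s$. In each bounded interval, merge the copies of each $v\in W$ into one vertex and add their supplies. Finally, delete loops and arcs leaving $s$, and combine parallel arcs by adding their capacities.

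**Theorem 1** Suppose $|S|\le1$. Then $\mathcal N$ has a smooth evacuation if and only if $\mathcal N_1,\dots,\mathcal N_k$ are feasible. Each $\mathcal N_i$ has $O(n^3)$ vertices and $O(n^2m)$ arcs. Existence can thus be decided with a number of arithmetic operations, comparisons and roundings that is polynomial in $n$ and $m$.

With uniform path-lengths we have $d=0$ and $\pi=l$, so $\mathcal N_i$ is $D$ with supplies $g(v,L_i-l_v)$. The vertices with $l_v>L_i$ have no supply and cannot be reached from the others. Deleting them gives Theorem 1 of [9].

**Lemma 3** Suppose $\Lambda=1$. If $X^*$ contains exactly one of $(v,j)$ and $(v,j+1)$, then $j$ is within distance $n$ of a breakpoint.

*Proof:* Write $X=X^*$, and let $x$ be the one of the two vertices that lies in $X$. Choose $\varepsilon\in\{1,-1\}$ so that $x\notin Y:=X^\varepsilon$. Let $K$ be the weak component containing $x$ of the subgraph induced by $X\setminus Y$.

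We first show that
$$\kappa(X\setminus K)+\kappa(Y\cup K)\le\kappa(X)+\kappa(Y).\tag{1}$$
An arc with both ends or no end in $K$ contributes equally to the two sides. If exactly one end lies in $K$, the other is not in $X\setminus Y$. On these two ends, $X\setminus K$ agrees with $X\cap Y$ and $Y\cup K$ agrees with $X\cup Y$. Submodularity of the cut function of that arc gives the required inequality for its contribution. This proves (1).

Translating $Y\cup K$ by $-\varepsilon$ gives the disjoint union $X\cup K^{-\varepsilon}$. By the choice of $X$ and by (1),
$$2E(X)<E(X\setminus K)+E(X\cup K^{-\varepsilon})\le2E(X)+\gamma(K)-\gamma(K^{-\varepsilon}).$$
Hence some $(u,j')\in K$ satisfies $\gamma(u,j')\ne\gamma(u,j'-\varepsilon)$.

Next, $K$ contains at most one copy of each vertex of $W$. Otherwise, take a shortest undirected path in $K$ whose ends are distinct copies of some vertex. It projects to a cycle of $D-s$ with nonzero shift, and this shift is $\pm1$ because $\Lambda=1$. So $K$ contains both $(w,t)$ and $(w,t+\varepsilon)$ for some $w$ and $t$. The first lies in $X$, so the second lies in $Y$, a contradiction.

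Thus $K$ is connected and has at most $n-1$ vertices. Since $|\sigma|\le1$, the layer $j'$ is within $n-2$ of the layer of $x$. The lemma follows. ∎

*Proof of Theorem 1:* For $d=0$, apply Lemma 1. For $d>0$, the vertex sets of $\mathcal N_i-s$ correspond to those finite sets of $\mathcal M(L_i)$ that are constant on each interval of the partition. Corresponding sets have equal slack, and $X^*$ is one of them by Lemma 3. Lemmas 1 and 2 now give the equivalence.

There are $O(n^2)$ intervals. Since $|\sigma|\le1$, each arc of $D$ yields $O(1)$ arcs per interval. Merged supplies and capacities are computed from the interval lengths, and each $\mathcal N_i$ is tested by one maximum flow computation. ∎

## IV. GENERAL NETWORKS WITH INTEGER CAPACITIES

When $\Lambda\ge2$, the component $K$ above may be long, and Lemma 3 no longer applies. We show instead that residual capacities can be ignored far from the breakpoints.

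**Theorem 2** Let $\mathcal N$ have integer capacities at most $U$. There are static networks $\mathcal N_1,\dots,\mathcal N_k$, with numbers of vertices and arcs polynomial in $n$, $m$, $\Lambda$ and $U$, such that $\mathcal N$ has a smooth evacuation if and only if all of them are feasible. For rational supplies, they can be constructed and tested in time polynomial in $\Lambda$, $U$ and the binary input length.

In particular, the problem is polynomial when capacities and transit times are polynomially bounded integers, even if supplies are exponentially large. It is enough to bound the detours $\tau(uv)+l_v-l_u$ in place of the transit times, since they give the same imbalances.

By Theorem 1 we may assume $d>0$. Put
$$C=\sum_{e\in D-s}c(e)|\sigma(e)|\le mU\Lambda.$$
This is the total capacity of the arcs of $\mathcal M$ that cross the border between two adjacent layers. Further put
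$$r=2h^2,\qquad \mu=(2C+2)(nh+1)(4r+1),\qquad B=(\mu+1)(\mu+h).$$

### A. Residual network

Let $I$ be a finite interval of layers on which $\gamma(\cdot,j)$ equals a fixed integer vector $\gamma_I$. Suppose that $D$, with capacities $c$ and supplies $\gamma_I$, has an integral feasible flow $\varphi$.

Let $R$ be the residual graph of $\varphi$, without the arcs leaving $s$. An arc $e$ gives a forward arc of capacity $c(e)-\varphi(e)$ and a backward arc of capacity $\varphi(e)$, each kept only if its capacity is positive. In $R-s$ these have shifts $\sigma(e)$ and $-\sigma(e)$. Expand $R$ over all layers as in Section II-E, and call the result $\tilde R$. Let $\rho(X)$ be the capacity of the arcs of $\tilde R$ cut by $X$.

For a copy $xy$ of $e$ in $\mathcal M$, with brackets denoting indicators,
$$
\begin{aligned}
c(e)[x\in X,y\notin X]={}&(c(e)-\varphi(e))[x\in X,y\notin X]+\varphi(e)[y\in X,x\notin X]\\
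&+\varphi(e)([x\in X]-[y\in X]).
\end{aligned}\tag{2}
$$
Summing over all arcs gives $\kappa(X)=\rho(X)+\sum_{(v,j)\in X}\gamma_I(v)$. Therefore
$$E(X)-E(X')=\rho(X)-\rho(X')\quad\text{if $X$ and $X'$ agree outside }I.\tag{3}$$

### B. Structure of a minimum cut

**Lemma 4** If an arc of $\tilde R$ is cut by $X^*$ and has its tail in $I$, then the tail lies in the first $B$ or the last $B$ layers of $I$.

*Proof:* Write $X=X^*$. Arcs and paths below belong to $\tilde R$, and paths are directed. By (3), changing $X$ inside $I$ cannot decrease $\rho$, and deleting a nonempty part of $X$ inside $I$ increases $\rho$.

*Step 1: Two consequences of minimality.*

(F1) At most $2C$ arcs cut by $X$ have their tail in $I$.

Delete from $X$ all its vertices in $I$. The arcs in question are then no longer cut. Every newly cut arc enters $I$, and such arcs have total capacity at most $2C$. Since residual capacities are at least one, (F1) follows.

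(F2) Every vertex of $X$ in $I$ is the end of a path that lies in $X$ and starts outside $I$.

Otherwise, we could delete all vertices violating (F2) without creating a cut arc.

*Step 2: Strands.* Consider a strong component $Q$ of $R-s$ that contains a directed cycle of nonzero shift. Fix one such cycle, and let $p\le h$ be the absolute value of its shift. Take the copies of $Q$ in $\tilde R$ and reduce their layers modulo $p$. Every arc of this quotient lies on a closed directed walk, obtained by going $p$ times around a directed cycle of $Q$. So the weak components of the quotient are strongly connected.

We call their preimages in $\tilde R$ *strands*. Such a strand $H$ is *positive* or *negative* according to the sign of the fixed cycle, and we put $p_H=p$. It is invariant under translation by $p_H$, so it meets any $h$ consecutive layers. There are at most $nh$ strands in all. A path between two vertices of $H$ stays above $Q$, and hence stays in $H$. We need three more facts.

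(S1) Let $H$ be positive, and let $x,y\in H$ lie in layers $\alpha$ and $\beta\ge\alpha+r$. Then $y$ is reachable from $x$ within the layers $[\alpha-r,\beta+r]$. The mirror statement holds for negative strands.

In the quotient, take paths from the image of $x$ to a copy of a vertex $w$ of the fixed cycle, and from there to the image of $y$. Each has fewer than $nh$ arcs. Lift the first to start at $x$ and the second to end at $y$. Their other ends are $(w,\alpha')$ and $(w,\beta')$, where $\alpha'\le\alpha+h^2\le\beta-h^2\le\beta'$ and $\alpha'\equiv\beta'\pmod{p_H}$. Join these by repeating the fixed cycle. The resulting walk leaves $[\alpha,\beta]$ by at most $h^2+h\le r$ layers.

(S2) If $y\ne s$ is reachable from a strand $H$, then some path from $H$ to $y$ stays within $h^2$ layers of $y$.

Reduce all of $\tilde R$ modulo $p_H$, take a shortest path from the image of $H$ to that of $y$, and lift it to end at $y$.

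(S3) If one vertex of a strand $H'$ is reachable from $H$, then all vertices of $H'$ are.

Translate that vertex by multiples of $p_Hp_{H'}$ and apply (S1) to $H'$.

In the situation of (S3) we write $H\succeq H'$. This is a partial order on the strands.

*Step 3: Regular layers.* Mark the two end layers of $I$, and each layer of $I$ containing the tail of an arc cut by $X$. For any two consecutive marks $\alpha<\beta$ of this kind and any positive strand $H$, also mark the first layer $j_0\in(\alpha+r,\beta-r)$ that meets $X\cap H$, if there is one. By (S1), $X$ contains all of $H$ in the layers $[j_0+r,\beta-r)$. For negative strands, mark the last such layer instead. By (F1), there are at most $(2C+2)(nh+1)$ marks.

Call $j\in I$ *regular* if its distance from every mark exceeds $2r$. At most $\mu$ layers of $I$ are not regular. If $j$ is regular, then in the layers $[j-r,j+r]$ no cut arc has its tail, and each strand is either contained in $X$ or disjoint from $X$. Let $\mathcal H_j$ be the family of strands of the first kind. Let $Z_j$ be the set of all vertices reachable from these strands. We claim that
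$$s\notin Z_j,\qquad X\text{ and }Z_j\text{ agree in the layers }[j-h,j+h].\tag{4}$$

If some $H\in\mathcal H_j$ reached $s$, then a vertex of $H$ within $h$ layers of $j$ would reach $s$ by fewer than $n$ arcs. None of these arcs is cut, which contradicts $s\notin X$.

Now let $y$ lie in the layers $[j-h,j+h]$. If $y\in Z_j$, the path given by (S2) starts in $X$ and has no cut arc, so $y\in X$. Conversely, let $y\in X$ and take the path given by (F2). A path that avoids all strands projects to a walk whose directed cycles all have shift zero. Its shift is therefore that of a path with at most $n-2$ arcs. Since our path starts outside $I$, it must meet a strand, and its last vertex on a strand is within $h$ layers of $y$. That vertex lies in $X$ within $2h\le r$ layers of $j$, so its strand belongs to $\mathcal H_j$. Thus $y\in Z_j$, and (4) is proved.

By (4) and (S3), $H\in\mathcal H_j$ and $H\succeq H'$ imply $H'\in\mathcal H_j$. Also, adjacent regular layers have the same family.

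*Step 4: If all layers of $J=[j,j+\mu+h-1]$ are regular, then $\mathcal H_j\subseteq\mathcal H_{j'}$ for every regular $j'$.* By symmetry, assume that $j'$ lies after $J$. Suppose the inclusion fails, and choose a $\succeq$-maximal strand $H$ in $\mathcal H_j\setminus\mathcal H_{j'}$. Since $\mathcal H_{j'}$ is closed downward, $H$ is also maximal in $\mathcal H_j$. Let $j_2$ be the first regular layer after $j$ with $H\notin\mathcal H_{j_2}$, and let $j_1$ be the last regular layer before $j_2$. Then $j_2$ lies after $J$, $H\in\mathcal H_{j_1}$, and $j_2-j_1\le\mu+1$.

Let $P$ be the set of vertices outside $H$ that can reach $H$. It misses $Z_j$ because $H$ is maximal in $\mathcal H_j$ and paths from $H$ to $H$ stay in $H$. It misses $Z_{j_2}$ because $H\notin\mathcal H_{j_2}$. By (4), $X\cap P$ has no vertex within $h$ layers of $j$ or of $j_2$. A path ending in $P$ lies entirely in $P$, so (F2) gives
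$$X\cap P\text{ has no vertex in the layers }[j-h,j_2+h].\tag{5}$$

Let $Y\subseteq H$ agree with $X\cap H$ in the layers $[j_1-h,j_2+h]$, contain all of $H$ in earlier layers, and be empty in later layers. Then $Y$ contains $H$ up to layer $j_1+h$ and is empty from layer $j_2-h$ on. So every arc inside $H$ that is cut by $Y$ lies between $j_1$ and $j_2$, and is cut by $X$.

Choose a multiple $t$ of $p_H$ with $j\le j_1-t<j+h$. Then $Y^{-t}$ contains $H$ up to layer $j+h$ and is empty from layer $j+\mu$ on. Obtain $X'$ from $X$ by replacing $X\cap H$ with $Y^{-t}$ in the layers $[j,j_2]$. Since $X$ contains all of $H$ in $J$, we have $X'\subsetneq X$.

The set $X'\cap H$ agrees with $Y^{-t}$ throughout $[j-h,j_2+h]$. Consider the arcs inside $H$ with an end in $[j,j_2]$. Among them, $X'$ cuts at most the capacity that $Y$ cuts inside $H$, and hence at most the capacity that $X$ cuts. Any other newly cut arc would enter $H$ from $X\cap P$, contrary to (5). Thus $\rho(X')\le\rho(X)$, a contradiction.

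*Step 5: Conclusion.* Assume $|I|>2B$, as there is otherwise nothing to prove. Any $B$ consecutive layers of $I$ include $\mu+h$ consecutive regular layers. Take such a run among the first $B$ layers and another among the last $B$, with first layers $j$ and $j'$. Step 4 gives $\mathcal H_j=\mathcal H_{j'}$, so $Z_j=Z_{j'}$.

Replace $X$ by $Z_j$ in the layers $[j,j']$. By (4), the new set cuts no arc with its tail in $[j,j']$, and it cuts the same other arcs as $X$. Since $\rho$ cannot decrease, $X$ itself cuts no arc with its tail in $[j,j']$. ∎

### C. Construction of the static networks

*Proof of Theorem 2:* The breakpoints divide the layers of $\mathcal M=\mathcal M(L_i)$ into at most $3n+1$ intervals of constant supply. We construct $\mathcal N_i$ by shortening these intervals.

The two unbounded intervals have zero supply. Apply Lemma 4 with $\varphi=0$ to arbitrarily long parts of them. It shows that $X^*$ cuts no arc whose tail lies beyond their innermost $B$ layers. Every vertex has a path to $s$ that stays within $h$ layers of it, so $X^*$ has no vertex beyond their innermost $B+h$ layers. Merge those *outer* layers into $s$.

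Next, let $I$ be a bounded interval with more than $2(B+h)$ layers. Its supply vector $\gamma_I$ is integral, because $g(v,\cdot)$ differs from both $0$ and $c(v)$ at no more than one time.

Suppose first that $D$ with supplies $\gamma_I$ is infeasible. Then some $Y\subseteq W$ has slack at most $-1$ in that network. In $\mathcal M$, this gives $E(Y\times I)\le C-|I|<0$. So $\mathcal M$ is infeasible, and we take $\mathcal N_i$ to be $D$ with supplies $\gamma_I$.

Otherwise, choose $\varphi$ and $\tilde R$ for $I$. The *core* of $I$ consists of its layers other than the first and last $B+h$. Delete the core and make the following changes.

- Replace each copy of an arc $e$ that enters the core by an arc of capacity $\varphi(e)$ from its tail to $s$.
- For each copy of an arc $e$ from the core to a remaining vertex $y\ne s$, add $\varphi(e)$ to the supply of $y$.
- Add an arc $xy$ of infinite capacity between remaining vertices whenever $\tilde R$ has a path from $x$ to $y$ whose interior is nonempty and lies in the core. Here $y=s$ is allowed.

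If no interval is of the infeasible kind, let $\mathcal N_i$ be the result of all these changes. It has $O(n^2(B+h))$ vertices and polynomially many arcs.

Call a finite set $X$ *admissible* if it avoids the outer layers and, for each core, cuts no arc of the corresponding $\tilde R$ with an end in that core. By Lemma 4, $X^*$ is admissible.

Let $X$ be admissible, and let $\hat X$ be its part outside the cores. Then $\hat X$ cuts no infinite arc. Sum (2) over the arcs of $\mathcal M$ with an end in one core $G$. The residual terms vanish, so the capacity that $X$ cuts among these arcs equals
$$\gamma(X\cap G)+\varphi(\text{arcs from }\hat X\text{ to }G)-\varphi(\text{arcs from }G\text{ to }\hat X).$$
Hence the slack of $\hat X$ in $\mathcal N_i$ equals $E(X)$.

Conversely, suppose a vertex set $\hat X$ of $\mathcal N_i-s$ cuts no infinite arc. In each core, add the vertices reachable from $\hat X$ by residual paths that stay in the core after their first vertex. The result is admissible. Therefore $\mathcal N_i$ and $\mathcal M$ have the same minimum slack, and Lemmas 1 and 2 give the equivalence.

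It remains to compute the infinite arcs. For a block of $\ell\ge h$ consecutive layers of $\tilde R$, record reachability within the block among $s$ and the vertices of its first and last $h$ layers. For fixed $\tilde R$, this record depends only on $\ell$. It can be computed directly for $\ell<2h$. The records for $\ell$ and $\ell'$ give the record for $\ell+\ell'$ by one transitive closure on $O(nh)$ vertices. Repeated halving thus handles a core of $\ell\ge h$ layers with $O(\log\ell)$ closures, and shorter cores are searched directly. Since $B$ is polynomial in $n$, $m$, $\Lambda$ and $U$, the time bound follows. ∎

## V. INTRACTABILITY

To *feed* a vertex $u$ at rate $x$ during the steps $\alpha,\dots,\beta$, we add a vertex of supply $x(\beta-\alpha+1)$ with a single arc to $u$, of capacity $x$ and transit time $\alpha$. In a smooth evacuation it delivers exactly $x$ at each of those steps. Feeding creates no cycle. In this section, all other vertices have zero supply.

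### A. Two nonzero imbalances

**Theorem 3** Fix integers $0<p<q$. Deciding whether a smooth evacuation exists is coNP-hard for acyclic networks with $S\subseteq\{p,q\}$ and integer data written in binary.

*Proof:* We use the prime encoding of Stockmeyer and Meyer [14]. Given a 3-CNF formula, assign the $i$-th prime to the $i$-th variable, and let $T$ be the product of these primes. An integer $x\in[0,T)$ encodes the assignment in which a variable is true exactly when its prime divides $x$. Every assignment is encoded by some $x$.

The integers that falsify a clause form a union of residue classes modulo a product of at most three of the primes. We thus obtain polynomially many classes $a\bmod j$, with $0\le a<j\le T$ and $j$ polynomially bounded. They cover $[0,T)$ if and only if the formula is unsatisfiable.

*Nodes and links.* Call the steps $0,\dots,qT-1$ the *window*. A *node of size $N$* is a vertex whose only outgoing arc goes to $s$, with capacity $N$ and transit time zero. For nodes $u,v$ of size $N$, possibly equal, a *link* $(u,v;\lambda)$ is a new vertex fed at rate $N$ throughout the window. It has arcs of capacity $N$ to $u$ and to $v$, with transit times $0$ and $\lambda$. We view its copy at time $\theta$ as an edge joining $(u,\theta)$ and $(v,\theta+\lambda)$, where the second coordinate now denotes time.

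Consider a path of $\ell$ such edges, each of which must send all its $N$ units to its ends. Suppose its $\ell+1$ nodes receive additional amounts $y_0,\dots,y_\ell\ge0$. Then
$$\text{all this flow can reach $s$ if and only if }y_0+\dots+y_\ell\le N.\tag{6}$$
Necessity follows by counting. For sufficiency, let the $i$-th edge send $y_0+\dots+y_{i-1}$ to node $i$ and the rest to node $i-1$.

*Drains.* To give a vertex $w$ a *drain closed at $\alpha$*, where $0\le\alpha<q$, add a node $z$ of size $T^2$ and a link $(z,z;q)$. Add an arc $wz$ of capacity $T$ and transit time zero, and feed $z$ with $T^2$ units at step $\alpha$. The copies of this link form one path for each residue modulo $q$. By (6), within the window $w$ can send nothing to $z$ at steps congruent to $\alpha$ modulo $q$, and can send up to $T$ units at every other step.

*Residue classes.* For each class $a\bmod j$, create nodes $u_0,\dots,u_j$ of size $T$ and the following links, each with its own drain.

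| Link | Drain closed at |
|---|---|
| $(u_{i-1},u_i;q)$ for $1\le i\le j$ | $0$ |
| $(u_{i-1},u_i;0)$ for $1\le i\le j$ | $p$ |
| $(u_0,u_0;p)$ and $(u_j,u_j;p)$ | $0$ |

Call a copy of one of these links *active* if its drain is closed at that step. Ignoring the window, the active copies form $j$ disjoint paths, made of the segments
$$
\begin{gathered}
(u_0,\theta),(u_1,\theta+q),\dots,(u_j,\theta+jq),\\
(u_j,\theta+jq+p),\dots,(u_0,\theta+jq+p),(u_0,\theta+jq)
\end{gathered}
$$
for multiples $\theta$ of $q$. Along each path, the quantity $\lfloor\theta'/q\rfloor$ is nondecreasing, where $\theta'$ is the time of the link copy. So the copies in the window form one subpath of each. For $x\in[0,T)$, the vertex $(u_0,qx)$ lies on the subpath determined by $x\bmod j$.

Feed $u_0$ with $T$ units at each step $qx$ with $0\le x<j$ and $x\ne a$. By (6), only the subpath of the class $a\bmod j$ can accept more flow, and it can accept $T$ units.

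Finally, add a vertex $o$ fed at rate one throughout the window, with a drain closed at $0$. Join $o$ to the node $u_0$ of every class by an arc of capacity one and transit time zero.

If some $x\in[0,T)$ is not covered, the unit at $o$ at step $qx$ cannot be accepted anywhere. If every $x$ is covered, send that unit to a class containing $x$. Send the other units of $o$, and all flow of inactive link copies, to their drains. By (6), this extends to a smooth evacuation.

The network is acyclic and has polynomial encoding length. The only cycles of $D-s$ come from a link with equal ends, or from the two links between $u_{i-1}$ and $u_i$. Their imbalances are $p$ and $q$. ∎

Theorems 1 and 3 give a complete classification by the allowed imbalances.

**Corollary 1** Fix a set $S_0$ of positive integers. For networks with binary-encoded rational data and $S\subseteq S_0$, the existence of a smooth evacuation is decidable in polynomial time if $|S_0|\le1$, and is coNP-hard otherwise.

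### B. The parameters of Theorem 2

Taking $p=1$ and $q=2$ in Theorem 3 shows that $U$ cannot be replaced by $\log U$ in the time bound of Theorem 2, unless P = NP.

The same holds for $\Lambda$, by a PARTITION construction in the manner of [2]. Let positive integers $a_1,\dots,a_t$ have sum $2K$. Join $z_{i-1}$ to $z_i$ by two arcs with transit times $0$ and $a_i$, and join $z_t$ to $s$, all with capacity one. Feed $z_0$ one unit at step $0$. Feed $z_t$ at rate one during $0,\dots,K-1$ and $K+1,\dots,2K$. A smooth evacuation exists exactly when some subset of the $a_i$ has sum $K$.

### C. Augmenting transit times

The *smooth evacuation problem* of [9] asks for the least total increase of the integer transit times after which a smooth evacuation exists. Its complexity was left open there, also for uniform path-lengths.

**Proposition 1** This problem is NP-hard on in-trees with unit capacities.

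*Proof:* It is NP-hard to minimize the total completion time of jobs on one machine, without preemption, given integer release dates $r_i$ and processing times $p_i$ [10]. Take an arc $ws$ of capacity one, and for each job feed $w$ at rate one during $r_i,\dots,r_i+p_i-1$. Lengthening $ws$ has no effect on existence. If the arc of job $i$ is lengthened by $x_i$, a smooth evacuation exists exactly when the intervals $[r_i+x_i,r_i+x_i+p_i)$ are disjoint. These intervals form a schedule with total completion time $\sum_i x_i+\sum_i(r_i+p_i)$. Since some optimal schedule has integer starting times, the two problems are equivalent. ∎

## VI. CONCLUSION AND FUTURE WORK

We extended the static criterion for smooth evacuation to all networks with at most one nonzero imbalance value, and showed that two values already make the question coNP-hard. For arbitrary networks with integer capacities, we obtained a criterion whose size is polynomial in $n$, $m$, $\Lambda$ and $U$.

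Our criteria decide existence through cuts, and for $d>0$ they do not describe the evacuation itself. A compact description would be useful for guiding evacuees. The polynomial in Theorem 2 also has high degree, and a much smaller bound in Lemma 4 would be needed for practical use.
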